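# Stochastic Clifford-pair simulator: unbiased quantum gradients below the cost of Pauli-path sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pauli-path sampling gives unbiased gradients of a parameterized circuit on any input state whose Pauli expectation values can be evaluated. For $L$ rotations and error $\epsilon$, Zhang et al. bound its cost by $\tilde{\mathcal O}(L^2\kappa/\epsilon^2)$ samples, where $\kappa=\prod_j(1+|\sin2\theta_j|)$ is exponentially large in general. We show that no choice of path distribution improves this bound, and that a different algorithm improves it exponentially. The stochastic Clifford-pair simulator (SCPS) returns unbiased gradients for every circuit and input state, in expected time $\kappa^{0.718}\,\mathrm{poly}(n,L)/\epsilon^2$ and polynomial memory. For $t$ T gates, the exponential factor falls from $2^t$ to $2^{0.718t}$. If only evaluations of the input state are counted, a second unbiased estimator needs $\mathrm{poly}(L)\sqrt\kappa/\epsilon$ of them, and this is optimal up to a factor $\mathcal O(L)$. Both estimators improve the convergence guarantee for simulated gradient descent.

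## I. Introduction

Pauli-based simulation propagates an observable backward through a circuit and consults the input state only at the end. The state enters through its Pauli expectation values alone, so it may be far from any stabilizer state. Generic product states, matrix product states and fermionic Gaussian states are all allowed. Rall et al. [2] turned this observation into an unbiased estimator of mean values. Zhang et al. [1] recently extended it to gradients with the stochastic Pauli-path simulator (SPPS), and proved that the resulting optimization converges.

Both estimators pay the factor $\kappa$, which bounds the squared total weight of the Pauli paths and doubles with each T gate. Stabilizer methods have smaller exponents [7–10], but they need a stabilizer decomposition of the input. For a generic product state, such a decomposition is already exponentially costly in the number of qubits. This leaves a basic question:

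> *Is the factor $\kappa$ unavoidable when the input state is arbitrary?*

We answer it in the negative. The key idea is to use Pauli expectation values to simulate a stabilizer measurement on the input. The measurement is chosen so that, given its outcome, most Pauli terms cancel exactly. A Clifford operator with $2^k$ Pauli terms can then be estimated at cost $2^{k/2}$. A general circuit reduces to such operators by sampling a pair of Clifford circuits.

We make three contributions.

1. We prove that independent path sampling needs $\Omega(L^2\kappa/\epsilon^2)$ samples, and that every algorithm needs $\Omega(\sqrt{L\kappa}/\epsilon)$ evaluations of the input (Theorem 1).
2. Our main result reduces the exponential factor in the running time from $\kappa$ to at most $\kappa^{0.718}$, under exactly the hypotheses of Ref. [1] (Theorem 2).
3. We attain the optimal dependence $\sqrt\kappa/\epsilon$ in the number of evaluations (Theorem 3), and carry both improvements over to gradient descent (Corollary 1).

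## II. Preliminary

Here we fix the objective and the access model, and then discuss related works.

**Objective.** A Pauli operator is an element of $\{\pm1\}\times\{I,X,Y,Z\}^{\otimes n}$. Let $R_G(\theta)=e^{-i\theta G/2}$ and

$$
U(\boldsymbol\theta)=R_{G_1}(\theta_1)K_1\cdots R_{G_L}(\theta_L)K_L,\qquad f(\boldsymbol\theta)=\operatorname{Tr}[\rho\,U(\boldsymbol\theta)^\dagger OU(\boldsymbol\theta)].
$$

The $G_j$ are Pauli operators, the $K_j$ are Clifford unitaries, and $\rho$ is any $n$-qubit state. The observable $O$ is a Pauli operator unless stated otherwise. The parameter-shift rule [18] gives

$$
\partial_jf(\boldsymbol\theta)=\mathbb E_{s\in\{\pm1\}}\big[s\,f(\boldsymbol\theta+s\tfrac\pi2\boldsymbol e_j)\big].\tag{1}
$$

**Access model.** A *query* returns $\operatorname{Tr}[P\rho]$ for a chosen Pauli operator $P$. One SPPS sample makes one query. Running time counts queries and arithmetic operations on real numbers. For product states, fermionic Gaussian states and matrix product states of polynomial bond dimension, a query can be implemented in time $\mathrm{poly}(n)$.

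**Cost factors.** Put $u_j=|\cos\theta_j|+|\sin\theta_j|\in[1,\sqrt2]$, and define

$$
\kappa(\boldsymbol\theta)=\prod_{j=1}^Lu_j^2,\qquad
\kappa_*(\boldsymbol\theta)=\prod_{j=1}^L\Big[1+(2^{3/4}-1)(u_j-1)\Big]^2 .
$$

Neither changes under the shifts in Eq. (1). Theorem 2 of Ref. [1] states that SPPS is unbiased and reaches $\ell_2$ error $\epsilon$ with high probability from $\tilde{\mathcal O}((1+2a)^L\kappa L/(a\epsilon^2))$ samples. The best smoothing parameter, $a=\Theta(1/L)$, gives $\tilde{\mathcal O}(L^2\kappa/\epsilon^2)$.

**Related works.** The closest results are Refs. [1, 2]. Sampling Clifford channels gate by gate [5] also costs $\kappa$, because the optimal weight of one rotation is $u_j$ [6]. Rudolph et al. [3] combine resampling with the merging of paths. Their variance bounds scale with the squared one-norm of the Pauli sum, with gains when its coefficients are peaked. Lin et al. [4] backpropagate through truncated Pauli sums, which gives approximate gradients. We know of no earlier guarantee for arbitrary circuits and inputs that is polynomial in $n$ and has exponent below $1$ in $\kappa$.

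For stabilizer inputs, additive-error simulation of $t$ T gates costs about $2^{0.23t}$ [7, 8], and exact amplitudes cost less than $2^{0.39t}$ [10], up to polynomial factors. We do not improve these bounds. Theorem 1 shows that they cannot extend to arbitrary inputs accessed by queries.

Several of our ingredients are known:

- The two-term Clifford expansion of a rotation is from Bravyi et al. [8]. Sampling different terms in the bra and the ket is the dyadic method of Seddon et al. [9].
- Our ratio estimator follows Van den Nest [11], and one step of its analysis is the purity bound of direct fidelity estimation [12].
- The bilinear form in App. B is a version of the Wall form [13]. Ref. [14] relates products of transvections to the Pauli support of a Clifford operator.
- Theorem 3 uses the matrix exponentiated gradient update and its loss bound [15, 16] to supply a learned control variate, a standard Monte Carlo device [17].

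The main new ingredient is the $2^{k/2}$ estimator of Lemma 1.

## III. Cost barriers for Pauli-based gradient estimation

Here we separate the limitation of path sampling from the limitation of the access model.

**A unified framework of path sampling.** Conjugation by $R_G(\theta)$ fixes a Pauli operator $P$ that commutes with $G$. Otherwise it sends $P$ to $\cos\theta\,P+\sin\theta\,iGP$. Expanding all gates gives $f=\sum_{\boldsymbol\omega}h_{\boldsymbol\omega}$, with one term for each path $\boldsymbol\omega$.

An *independent path sampler* averages $\nabla h_{\boldsymbol\omega}/\Pr(\boldsymbol\omega)$ over independent paths. Its distribution may depend on $\boldsymbol\theta$ and $\rho$, and must be positive wherever $\nabla h_{\boldsymbol\omega}\ne0$. This covers SPPS with any smoothing parameter.

**Theorem 1.** *For every odd $t\ge3$ and every $L\ge2t$, there are a circuit on $t+1$ qubits, a Pauli observable and a point $\boldsymbol\theta$ with $\kappa=2^t$ such that the following hold.*

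*(a) On a certain product input, every independent path sampler needs at least $L^2\kappa/(32\epsilon^2)$ samples to reach mean squared error $\epsilon^2$.*

*(b) Let $\sqrt{L/\kappa}\le\epsilon\le\sqrt L/13$. Suppose a randomized adaptive algorithm estimates $\nabla f$ within $\epsilon$ with probability at least $2/3$ on every input. Then on some input it makes at least $\sqrt{L\kappa}/(51\epsilon)$ queries in expectation.*

Part (a) shows that the analysis of Ref. [1] is tight for its method, so any improvement needs a different estimator. The proof is in App. A.

## IV. SCPS: unbiased gradients below the path-sampling cost

We describe the algorithm in Sec. IV A and state its guarantees in Sec. IV B.

### A. Algorithm framework of SCPS

**Overview of SCPS.** By Eq. (1), it suffices to estimate $f$ without bias at a given point. Rotations by multiples of $\pi/2$ are Clifford, and $R_G(\theta)K=KR_{K^\dagger GK}(\theta)$. We can therefore move all Clifford factors to the left and absorb them into $O$. This changes neither $\rho$ nor any $u_j$, and leaves

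$$
U=R_{G_1}(\theta_1)\cdots R_{G_L}(\theta_L),\qquad 0\le\theta_j<\pi/2 .
$$

**Step (i): Clifford-pair sampling.** Let $S_j=(I-iG_j)/\sqrt2$. Then

$$
R_{G_j}(\theta_j)=x_{j,0}I+x_{j,1}S_j,\qquad x_{j,0}=\cos\tfrac{\theta_j}2-\sin\tfrac{\theta_j}2,\qquad x_{j,1}=\sqrt2\sin\tfrac{\theta_j}2 .
$$

For $z\in\{0,1\}^L$, write $S_z=S_1^{z_1}\cdots S_L^{z_L}$ and $x_z=\prod_jx_{j,z_j}\ge0$. Then

$$
f=\sum_{z,z'}x_zx_{z'}\operatorname{Tr}[\rho\,S_z^\dagger OS_{z'}].\tag{2}
$$

Let $k=k(z,z')$ be the Hamming distance. Put $\Gamma(b)=\sum_{z,z'}x_zx_{z'}b^k$ and $\Gamma_\pm=\Gamma(2^{\pm1/4})$. SCPS draws a pair from

$$
\Pr(z,z')=x_zx_{z'}\,2^{-k/4}/\Gamma_- ,\tag{3}
$$

which is a product distribution over the gates. The factor $2^{-k/4}$ makes expensive pairs less frequent.

**Step (ii): Simulated stabilizer measurement.** The operator $C=S_z^\dagger OS_{z'}$ has the form

$$
C=Q\,\frac{I+iH_1}{\sqrt2}\cdots\frac{I+iH_k}{\sqrt2}=2^{-k/2}\sum_{a\in\mathbb F_2^k}QW_a,\qquad W_a=(iH_1)^{a_1}\cdots(iH_k)^{a_k},\tag{4}
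$$

with Pauli operators $Q,H_1,\dots,H_k$.

By linear algebra over $\mathbb F_2$, SCPS finds $r\le k/2$ commuting Pauli operators with joint eigenprojectors $\Pi_y$. They are chosen so that in $C\Pi_y$, all terms outside an affine subspace $\mathcal E_y$ cancel. For example, $(I+iZ_1)(I+iZ_2)/2$ acts as $I$ when $Z_1Z_2=-1$, and as $iZ_1$ when $Z_1Z_2=1$.

SCPS draws $y$ with probability $p_y=\operatorname{Tr}[\rho\Pi_y]$, draws $a$ uniformly from $\mathcal E_y$, and computes

$$
\xi=2^{k/2-r}\,\operatorname{Tr}[\rho\,QW_a\Pi_y]/p_y .\tag{5}
$$

It averages $\lceil2^{k/2-r}\rceil$ independent copies of $\xi$ to obtain $\bar\xi$.

**Step (iii): Gradient estimation.** One sample of the objective is

$$
\tilde f=\Gamma_-\,2^{k/4}\operatorname{Re}\bar\xi.\tag{6}
$$

To estimate $\partial_jf$, SCPS draws a uniform sign $s$, runs Steps (i) and (ii) at $\boldsymbol\theta+s\frac\pi2\boldsymbol e_j$, and averages $s\tilde f$ over independent repetitions.

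**Remark.** The saving in Step (ii) has two sources. Each measured operator doubles the cost and removes two dimensions from the sum in Eq. (4). When no suitable operator is left, the remaining terms anticommute so extensively that few of them can have large expectation values.

### B. Theoretical analysis of SCPS

The proofs of the following statements are in Apps. B, C and D.

**Theorem 2 (main result).** *For every circuit, Pauli observable, input state, point $\boldsymbol\theta$ and $\epsilon\in(0,1]$, SCPS returns $\tilde{\boldsymbol g}$ with*

$$
\mathbb E\,\tilde{\boldsymbol g}=\nabla f(\boldsymbol\theta),\qquad\mathbb E\|\tilde{\boldsymbol g}-\nabla f(\boldsymbol\theta)\|_2^2\le\epsilon^2.\tag{7}
$$

*In expectation it makes at most $24L^2\kappa_*/\epsilon^2$ queries and takes time $\mathrm{poly}(n,L)\,\kappa_*/\epsilon^2$. It stores $\mathrm{poly}(n,L)$ numbers. Moreover,*

$$
\kappa_*(\boldsymbol\theta)\le\kappa(\boldsymbol\theta)^{0.718}\quad\text{for all }\boldsymbol\theta .
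$$

The query bound has the same dependence on $L$ and $\epsilon$ as that of SPPS. It is smaller by a factor $\Omega(\kappa^{0.282})$.

When queries are the scarce resource, one can go further. The next estimator samples ordinary Pauli paths, and uses their values to learn a model of $\rho$ that serves as a control variate.

**Theorem 3.** *Let $n_0=\min\{n,L+1\}$. For every circuit, Pauli observable, input state, point $\boldsymbol\theta$ and $\epsilon>0$, there is an estimator satisfying Eq. (7) that uses $N=\lceil L\sqrt{2n_0\kappa}/\epsilon\rceil$ path samples, each with one query. Its running time is $N\,\mathrm{poly}(n,L,2^{n_0})$.*

This improves the sample bound of Ref. [1] quadratically in both $\kappa$ and $1/\epsilon$, at the price of exponential computation between queries. It matches Theorem 1(b) up to a factor $\mathcal O(L)$, which is $\mathcal O(\log\kappa)$ when $L=2t$.

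Both theorems also hold in the high-probability form used in Ref. [1]. At $\mathcal O(\log(2/\delta))$ times the cost, one obtains an unbiased estimate that is within $\epsilon$ with probability $1-\delta$ (Lemma 2).

Now let $O=\sum_{m=1}^{N_O}c_mO_m$ be a sum of distinct Pauli strings, and put $\lambda=\sum_m|c_m|$. With $\|O\|$ the spectral norm, $\|O\|\le\lambda\le\sqrt{N_O}\|O\|$.

**Corollary 1.** *Let $0<\epsilon\le\|O\|^2$. Run gradient descent with learning rate $1/(L\|O\|)$ for $T=\lceil8L\|O\|^2/\epsilon\rceil$ steps, and put $\kappa_T=\max_{\tau\le T}\mathbb E\,\kappa(\boldsymbol\theta^{(\tau)})$. Then $\min_{\tau\le T}\mathbb E\|\nabla f(\boldsymbol\theta^{(\tau)})\|_2^2\le\epsilon$ can be guaranteed with an expected total of*

*(a) $\mathcal O(L^3\|O\|^2\lambda^2\kappa_T^{0.718}/\epsilon^2)$ queries using SCPS, with polynomial time per query; or*

*(b) $\mathcal O(L^{3/2}\|O\|\lambda\sqrt{n\kappa_T}/\epsilon)$ queries using the learned control variate.*

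The corresponding bound in Ref. [1] is $\mathcal O(N_OL^3\|O\|^4\kappa_T/\epsilon^2)$, with $\kappa_T$ the maximum of $\kappa$ along the trajectory.

## V. Comparison of guarantees

The table lists worst-case bounds, with polynomial factors in $n$ and $L$ omitted. The last column uses $u_j-1\le|\theta_j|$ and is intended for small angles.

| Method | Resource | General angles | $t$ T gates | $\Theta=\sum_j\lvert\theta_j\rvert$ |
|---|---|---|---|---|
| Path sampling [1, 2] | time | $\kappa/\epsilon^2$ | $2^t/\epsilon^2$ | $e^{2\Theta}/\epsilon^2$ |
| Theorem 2 | time | $\kappa_*/\epsilon^2$ | $2^{0.718t}/\epsilon^2$ | $e^{1.364\Theta}/\epsilon^2$ |
| Theorem 3 | queries | $\sqrt\kappa/\epsilon$ | $2^{t/2}/\epsilon$ | $e^{\Theta}/\epsilon$ |
| Theorem 1(b), lower bound | queries | $\sqrt\kappa/\epsilon$ | $2^{t/2}/\epsilon$ | – |

These are proved guarantees, and we report no numerical experiments. On a particular circuit and input, path sampling can perform much better than its bound.

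## VI. Conclusion

The factor $\kappa$ is a limitation of independent path sampling, and it can be avoided for arbitrary input states. The optimal worst-case exponent of $\kappa$ in the query complexity is exactly $1/2$. In the running time it lies between $1/2$ and $0.718$. We have not closed this last gap.

## References

1. K. Zhang, X. Wang, K. Li, Q. Zhang, Y. Du, M.-H. Hsieh, D. Tao, Stochastic Pauli-path simulator for large-scale quantum optimization, arXiv:2607.17804.
2. P. Rall, D. Liang, J. Cook, W. Kretschmer, Simulation of qubit quantum circuits via Pauli propagation, Phys. Rev. A 99, 062337 (2019).
3. M. S. Rudolph, R. Puig, S. Thabet, Z. Holmes, Pushing beyond the memory barrier in propagation algorithms with randomization, arXiv:2610.28845.
4. S.-H. Lin, E. Granet, K. Hémery, H. Dreyer, Backpropagating Pauli propagation, arXiv:2607.15184.
5. R. S. Bennink et al., Unbiased simulation of near-Clifford quantum circuits, arXiv:1703.00111.
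6. R. Zhang, F. Wei, Z. Wei, Enhancing classical simulation with noisy quantum devices, arXiv:2601.08772.
7. S. Bravyi, D. Gosset, Improved classical simulation of quantum circuits dominated by Clifford gates, Phys. Rev. Lett. 116, 250501 (2016).
8. S. Bravyi, D. Browne, P. Calpin, E. Campbell, D. Gosset, M. Howard, Simulation of quantum circuits by low-rank stabilizer decompositions, Quantum 3, 181 (2019).
9. J. R. Seddon, B. Regula, H. Pashayan, Y. Ouyang, E. T. Campbell, Quantifying quantum speedups: improved classical simulation from tighter magic monotones, arXiv:2002.06181.
10. Z. Tang, C. Zhu, G. Bai, X. Wang, Recursive stabilizer decompositions for faster classical simulation of quantum circuits, arXiv:2612.26983.
11. M. Van den Nest, Simulating quantum computers with probabilistic methods, Quantum Inf. Comput. 11, 784 (2011).
12. S. T. Flammia, Y.-K. Liu, Direct fidelity estimation from few Pauli measurements, Phys. Rev. Lett. 106, 230501 (2011).
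13. G. E. Wall, On the conjugacy classes in the unitary, symplectic and orthogonal groups, J. Austral. Math. Soc. 3, 1 (1963).
14. T. Pllaha, K. Volanto, O. Tirkkonen, Decomposition of Clifford gates, arXiv:2102.11380.
15. K. Tsuda, G. Rätsch, M. K. Warmuth, Matrix exponentiated gradient updates for on-line learning and Bregman projection, J. Mach. Learn. Res. 6, 995 (2005).
16. S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak, Online learning of quantum states, NeurIPS (2018).
17. F. Portier, J. Segers, Monte Carlo integration with a growing number of control variates, arXiv:1801.01797.
18. M. Schuld, V. Bergholm, C. Gogolin, J. Izaac, N. Killoran, Evaluating analytic gradients on quantum hardware, Phys. Rev. A 99, 032331 (2019).

## Appendix A: Lower bounds for path sampling and for queries (Proof of Theorem 1)

In this appendix, one circuit serves for both parts. Label the qubits $0,\dots,t$ and put $\ell=L-t\ge L/2$. Take $O=Y_0$, no Clifford gates, and

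$$
(G_j,\theta_j)=(Z_0Z_j,\ \pi/4)\ \text{ for }j\le t,\qquad(G_j,\theta_j)=(Z_0,\ 0)\ \text{ for }j>t .
$$

Then $\kappa=2^t$. The generators commute with one another and anticommute with $O$, so $U^\dagger OU=Y_0\prod_j(\cos\theta_j-i\sin\theta_j\,G_j)$. Write $Z^a=Z_1^{a_1}\cdots Z_t^{a_t}$, and let $|a|$ be the Hamming weight. Since $-iY_0Z_0=X_0$, for each $j>t$ we have

$$
\partial_jf=2^{-t/2}\sum_{a\in\mathbb F_2^t}(-i)^{|a|}\operatorname{Tr}\big[\rho\,X_0Z_0^{|a|}Z^a\big].\tag{A1}
$$

The term $(j,a)$ comes from the path that takes the sine branch exactly at $j$ and on the support of $a$. Different pairs $(j,a)$ give different paths.

### 1. Independent path samplers

Take $\rho=|+\rangle\langle+|\otimes|0\rangle\langle0|^{\otimes t}$, and let $\nabla'$ denote the last $\ell$ coordinates of the gradient. Each term of Eq. (A1) with $|a|$ even has modulus $2^{-t/2}$, and the others vanish. Hence $\sum_{\boldsymbol\omega}\|\nabla'h_{\boldsymbol\omega}\|_2=\ell\sqrt\kappa/2$. By the Cauchy–Schwarz inequality,

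$$
\sum_{\boldsymbol\omega}\frac{\|\nabla'h_{\boldsymbol\omega}\|_2^2}{\Pr(\boldsymbol\omega)}\ge\frac{\ell^2\kappa}4 .
$$

Eq. (1) gives $\|\nabla'f\|_2^2\le\ell$. Since $\kappa\ge8$, the mean squared error of $B$ samples is at least

$$
\frac{\ell^2\kappa/4-\ell}{B}\ge\frac{\ell^2\kappa}{8B}\ge\frac{L^2\kappa}{32B}.
$$

This proves (a).

### 2. Arbitrary algorithms

**Hard inputs.** Since $t$ is odd, the dot product makes the even-weight vectors of $\mathbb F_2^t$ a symplectic space of dimension $t-1$. Let $\mathcal D$ be an isotropic subspace of dimension $r$. Any two vectors in $\mathcal D$ have even overlap, so $v\mapsto(-1)^{|v|/2}$ is a character of $\mathcal D$. Therefore

$$
\rho_{\mathcal D}=|+\rangle\langle+|\otimes2^{-t}\sum_{v\in\mathcal D}(-1)^{|v|/2}Z^v
$$

is a state. On this input, Eq. (A1) gives $\partial_jf=2^{r-t/2}$ for all $j>t$. The gradients for $\rho_{\mathcal D}$ and $\rho_{\{0\}}$ are thus at distance at least $(2^r-1)\sqrt{\ell/\kappa}$.

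Put $x=\epsilon\sqrt{\kappa/\ell}$. The assumed range of $\epsilon$ gives $1\le x\le\sqrt\kappa/9$. Let $r$ be the least integer with $2^r>2x+1$. The two gradients are then more than $2\epsilon$ apart. Also $2^r\le4x+2\le6x\le2^{(t-1)/2}$, so isotropic subspaces of dimension $r$ exist.

Choose $\mathcal D$ uniformly among them. The symplectic group is transitive on nonzero vectors. So any fixed nonzero vector lies in $\mathcal D$ with probability at most $(2^r-1)/(2^{t-1}-1)\le2^{r-t+1}$.

**Indistinguishability.** Run the algorithm on $\rho_{\{0\}}$ and on $\rho_{\mathcal D}$ with the same randomness. The runs agree unless the first one queries a Pauli operator whose factor on qubits $1,\dots,t$ is $Z^v$ with $0\ne v\in\mathcal D$. The first run does not depend on $\mathcal D$. If it makes $N$ queries in expectation, the runs differ with probability at most $N2^{r-t+1}$.

The output is within $\epsilon$ of the gradient for $\rho_{\{0\}}$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second. Hence $N2^{r-t+1}\ge1/3$, and

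$$
N\ge\frac{2^{t-r}}6\ge\frac\kappa{36x}=\frac{\sqrt{\ell\kappa}}{36\epsilon}\ge\frac{\sqrt{L\kappa}}{51\epsilon}.\qquad\blacksquare
$$

## Appendix B: SCPS gives unbiased gradients at cost $\kappa_*$ (Proof of Theorem 2)

In this appendix, we first analyze Step (ii) for a single Clifford operator. We then average over pairs, compare $\kappa_*$ with $\kappa$, and amplify the success probability.

### 1. Estimating one Clifford operator

**Lemma 1.** *Let $C$ have the form in Eq. (4), with arbitrary Pauli operators $Q,H_1,\dots,H_k$. For every state $\rho$, Step (ii) returns $\bar\xi$ with*

$$
\mathbb E\,\bar\xi=\operatorname{Tr}[\rho C],\qquad\mathbb E|\bar\xi|^2\le3 .
$$

*It uses at most $6\cdot2^{k/2}$ queries, time $2^{k/2}\mathrm{poly}(n,k)$, and memory $\mathrm{poly}(n,k)$.*

*Proof.* **The bilinear form.** Let $\chi_{lj}=1$ if $H_l$ and $H_j$ anticommute, and $\chi_{lj}=0$ otherwise. Reordering factors and using $(iH_j)^2=-I$ gives

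$$
W_aW_b=(-1)^{\beta(a,b)}W_{a+b},\qquad\beta(a,b)=\sum_ja_jb_j+\sum_{l>j}\chi_{lj}a_lb_j\pmod2.\tag{B1}
$$

The matrix of $\beta$ is triangular with unit diagonal, so $\beta$ is nondegenerate. This holds even if the $H_j$ are dependent. The form $\gamma(a,b)=\beta(a,b)+\beta(b,a)$ is alternating, and it vanishes exactly when $W_a$ and $W_b$ commute.

**Choice of the measurement.** For a subspace $\mathcal V\subseteq\mathbb F_2^k$, define

$$
\mathcal E=\{a:\beta(a,\mathcal V)=0\},\qquad\mathcal R=\{a\in\mathcal E:\gamma(a,\mathcal E)=0\}.
$$

Call $\mathcal V$ *admissible* if $\mathcal V\subseteq\mathcal R$. The zero subspace is admissible.

Suppose $\mathcal V$ is admissible and $\dim\mathcal R\ge\dim\mathcal V+2$. The form $\beta$ is symmetric on $\mathcal R$, so $a\mapsto\beta(a,a)$ is linear there. Its kernel has codimension at most one in $\mathcal R$, and so contains some $v\notin\mathcal V$.

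We claim that $\mathcal V'=\mathcal V+\langle v\rangle$ is admissible. The form $\beta$ vanishes on $\mathcal V\times\mathcal V$, and $\beta(v,v)=0$. For $w\in\mathcal V$, we have $\beta(v,w)=0$ because $v\in\mathcal E$, and then $\beta(w,v)=0$ by symmetry on $\mathcal R$. Thus $\mathcal V'\subseteq\mathcal E'$, where $\mathcal E'$ is the space attached to $\mathcal V'$. Finally, $\mathcal E'\subseteq\mathcal E$ and $\mathcal V'\subseteq\mathcal R$ give $\gamma(\mathcal V',\mathcal E')=0$. This proves the claim.

Repeating this step, Gaussian elimination finds an admissible $\mathcal V$ of some dimension $r$ with $\dim\mathcal R\le r+1$. Nondegeneracy gives $\dim\mathcal E=k-r$, so $\mathcal V\subseteq\mathcal E$ implies $r\le k/2$. The rank of $\gamma$ on $\mathcal E$ is an even number $2m$, and

$$
2m=\dim\mathcal E-\dim\mathcal R\ge k-2r-1.\tag{B2}
$$

**Cancellation.** By Eq. (B1), $v\mapsto W_v$ is a unitary representation of $\mathcal V$. For each linear functional $y$ on $\mathcal V$, put

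$$
\Pi_y=2^{-r}\sum_{v\in\mathcal V}(-1)^{y(v)}W_v,\qquad\mathcal E_y=\{a:\beta(a,v)=y(v)\text{ for all }v\in\mathcal V\}.
$$

The $\Pi_y$ are orthogonal projectors, possibly zero, that sum to $I$. They commute with $W_e$ for every $e\in\mathcal E$. By nondegeneracy, $\mathcal E_y$ is a coset of $\mathcal E$. It has $2^{k-r}$ elements and is a union of cosets of $\mathcal V$.

For $v\in\mathcal V$, Eq. (B1) gives $W_{a+v}\Pi_y=(-1)^{\beta(a,v)+y(v)}W_a\Pi_y$. The sum over $v$ vanishes unless $a\in\mathcal E_y$. Therefore

$$
C\Pi_y=2^{-k/2}\sum_{a\in\mathcal E_y}QW_a\Pi_y=2^{k/2-r}\,\mathbb E_{a\in\mathcal E_y}\,QW_a\Pi_y.\tag{B3}
$$

If $p_y=0$, then $\Pi_y\rho=0$ and $\operatorname{Tr}[\rho C\Pi_y]=0$. So Eq. (5) gives $\mathbb E\,\xi=\sum_y\operatorname{Tr}[\rho C\Pi_y]=\operatorname{Tr}[\rho C]$.

**Second moment.** Let $|\psi\rangle$ be a purification of $\rho$, with all operators acting trivially on the extra system. We first show that for any vectors $\phi$ and $\phi'$,

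$$
\mathbb E_{e\in\mathcal E}|\langle\phi|W_e|\phi'\rangle|^2\le2^{-m}\|\phi\|^2\|\phi'\|^2.\tag{B4}
$$

Write $\mathcal E=\mathcal R\oplus\mathcal F$, and choose a symplectic basis of $\mathcal F$ for $\gamma$. Up to phases, the corresponding $2m$ operators obey the relations of $X_1,Z_1,\dots,X_m,Z_m$. The Hilbert space therefore has an $m$-qubit tensor factor on which the $W_e$ with $e\in\mathcal F$ act, up to phases, as the $4^m$ Pauli strings.

For $M\succeq0$, it follows that

$$
\mathbb E_{e\in\mathcal F}\,W_eMW_e^\dagger=2^{-m}I\otimes\operatorname{Tr}_1M\preceq2^{-m}\operatorname{Tr}[M]\,I,
$$

where $\operatorname{Tr}_1$ traces out that factor. Taking $M=\mathbb E_{e\in\mathcal R}\,W_e|\phi'\rangle\langle\phi'|W_e^\dagger$ proves Eq. (B4).

Now fix $a_y\in\mathcal E_y$, and put $\psi_y=\Pi_y\psi$ and $\phi_y=\Pi_yW_{a_y}^\dagger Q\psi$. For $a=a_y+e$ with $e\in\mathcal E$, the operator $W_e$ commutes with $\Pi_y$, so

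$$
\operatorname{Tr}[\rho\,QW_a\Pi_y]=\pm\langle\phi_y|W_e|\psi_y\rangle .
$$

Since $\|\psi_y\|^2=p_y$, Eqs. (5) and (B4) give

$$
\mathbb E|\xi|^2\le2^{k-2r-m}\sum_y\|\phi_y\|^2.
$$

By Eq. (B3) and the same commutation, the range of $C\Pi_y$ lies in the range of $QW_{a_y}\Pi_y$. Both $C$ and $QW_{a_y}$ are unitary, so the two ranges have the same dimension and coincide. Their orthogonal projectors are then equal:

$$
QW_{a_y}\Pi_yW_{a_y}^\dagger Q=C\Pi_yC^\dagger .
$$

Summing over $y$ gives $\sum_y\|\phi_y\|^2=1$. With Eq. (B2), we obtain $\mathbb E|\xi|^2\le\sqrt2\cdot2^{k/2-r}$.

The average of $\lceil2^{k/2-r}\rceil$ copies therefore has variance at most $\sqrt2$. Its mean has modulus at most $1$, so $\mathbb E|\bar\xi|^2\le1+\sqrt2<3$.

**Cost.** Let $v_1,\dots,v_r$ be a basis of $\mathcal V$, and draw the bits $y(v_1),\dots,y(v_r)$ in order. The probability of the first $j$ bits is

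$$
\operatorname{Tr}\Big[\rho\prod_{l\le j}\tfrac12\big(I+(-1)^{y(v_l)}W_{v_l}\big)\Big],
$$

which takes $2^j$ queries. So drawing $y$ and computing $p_y$ take at most $2^{r+1}$ queries. The numerator in Eq. (5) takes $2^r$ more. Each sum is accumulated term by term in polynomial memory. Since $r\le k/2$, the total number of queries is at most $3\cdot2^r\lceil2^{k/2-r}\rceil\le6\cdot2^{k/2}$. $\blacksquare$

### 2. Averaging over Clifford pairs

We first check that $S_z^\dagger OS_{z'}$ has the form in Eq. (4). It equals $C_L$, where $C_0=O$ and

$$
C_j=\big(S_j^{-z_j}C_{j-1}S_j^{z_j}\big)\,S_j^{z_j'-z_j}.
$$

Clifford conjugation preserves the form in Eq. (4) and the number of factors. The last term appends one factor $(I\mp iG_j)/\sqrt2$ exactly when $z_j\ne z_j'$. So $C_L$ has $k(z,z')$ factors, and they are computable in polynomial time.

Next, direct calculation gives $x_{j,0}^2+x_{j,1}^2=2-u_j$ and $2x_{j,0}x_{j,1}=\sqrt2(u_j-1)$. Hence

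$$
\Gamma(b)=\prod_{j=1}^L\big[1+(\sqrt2\,b-1)(u_j-1)\big].
$$

In particular, $\Gamma_+^2=\kappa_*$ and $\Gamma_+\ge\Gamma_-\ge1$.

Since $f$ and the weights $x_z$ are real, Eqs. (2), (3), (6) and Lemma 1 give $\mathbb E\tilde f=f$. They also give

$$
\mathbb E\tilde f^2\le3\,\Gamma_-\sum_{z,z'}x_zx_{z'}2^{k/4}=3\,\Gamma_-\Gamma_+ .
$$

The expected number of queries for one sample is at most $6\,\mathbb E\,2^{k/2}=6\,\Gamma_+/\Gamma_-$.

The shifts in Eq. (1) leave $\Gamma_\pm$ unchanged. So $s\tilde f$ is an unbiased estimate of $\partial_jf$ with the same bounds. For each coordinate, average

$$
B=\lceil3L\Gamma_-\Gamma_+/\epsilon^2\rceil\le4L\Gamma_-\Gamma_+/\epsilon^2
$$

samples. Each coordinate then has variance at most $\epsilon^2/L$, which proves Eq. (7). The expected number of queries is at most $LB\cdot6\Gamma_+/\Gamma_-\le24L^2\kappa_*/\epsilon^2$. The time and memory bounds follow from Lemma 1 in the same way.

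### 3. Comparison of the cost factors

Put $c=2^{3/4}-1\in(0,1)$. The function $F(x)=\ln(1-c+ce^x)$ is convex, and $F(0)=0$. Hence $F(x)\le\alpha x$ on $[0,\ln\sqrt2]$, where

$$
\alpha=\frac{F(\ln\sqrt2)}{\ln\sqrt2}=2\log_2\big[1+(2^{3/4}-1)(\sqrt2-1)\big]=0.7177\ldots
$$

Setting $x=\ln u_j$ and summing over $j$ gives $\kappa_*\le\kappa^\alpha\le\kappa^{0.718}$. This completes the proof of Theorem 2. $\blacksquare$

### 4. High-probability bounds

**Lemma 2.** *Let $\delta\in(0,1)$. Suppose an unbiased estimator of $\boldsymbol g$ has mean squared error at most $(\epsilon/6)^2$. Then $\mathcal O(\log(2/\delta))$ independent runs yield an unbiased estimator that is within $\epsilon$ of $\boldsymbol g$ with probability at least $1-\delta$.*

*Proof.* By Markov's inequality, each run is within $\epsilon/3$ of $\boldsymbol g$ with probability at least $3/4$. By Hoeffding's inequality, more than half of $\mathcal O(\log(2/\delta))$ runs have this property, except with probability $\delta/2$.

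Let $\hat{\boldsymbol g}$ be a run that is within $2\epsilon/3$ of more than half of the runs, or the first run if there is none. On the event above such a run exists, and it is within $2\epsilon/3$ of an accurate run. So $\|\hat{\boldsymbol g}-\boldsymbol g\|_2\le\epsilon$.

To remove the selection bias, take a fresh run $\boldsymbol g'$ and an independent bit $J$ with $\Pr(J=1)=\delta/2$. Output $\hat{\boldsymbol g}+(2J/\delta)(\boldsymbol g'-\hat{\boldsymbol g})$. This has mean $\mathbb E\,\boldsymbol g'=\boldsymbol g$, and it equals $\hat{\boldsymbol g}$ with probability at least $1-\delta/2$. $\blacksquare$

The amplified estimator need not retain the mean squared error bound, and we do not use it in Corollary 1.

## Appendix C: A learned control variate needs $\sqrt\kappa/\epsilon$ samples (Proof of Theorem 3)

In this appendix, $f_\sigma$ denotes the objective with $\rho$ replaced by a state $\sigma$.

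**Reduction to $n_0$ qubits.** Move the gates $K_j$ into $O$, so that only the $L+1$ Pauli operators $O,G_1,\dots,G_L$ remain. Suppose $n>L+1$, and process these operators in order. For the $j$-th one, a Clifford unitary on qubits $j,\dots,n$ maps its factor on those qubits to $Z_j$ or the identity. This leaves the earlier operators unchanged.

At the end, all the operators act on the first $L+1$ qubits. A query to the corresponding reduced state is a single query to $\rho$. We may therefore assume $n=n_0$.

**One path sample.** Draw $j\in\{1,\dots,L\}$ and $s\in\{\pm1\}$ uniformly. Propagate $O$ through the circuit at $\boldsymbol\theta+s\frac\pi2\boldsymbol e_j$. At each branching gate $l$, choose a branch with probability proportional to the modulus of its coefficient. Multiply a running weight $w$, initially $1$, by $u_l$ and by the sign of that coefficient.

Let $P$ be the final Pauli operator, and put $\boldsymbol v=Lsw\,\boldsymbol e_j$. Given $j$ and $s$, the mean of $wP$ is the evolved observable. By Eq. (1), for every state $\sigma$,

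$$
\mathbb E\big[\boldsymbol v\operatorname{Tr}[P\sigma]\big]=\nabla f_\sigma(\boldsymbol\theta),\qquad\|\boldsymbol v\|_2^2\le L^2\kappa.\tag{C1}
$$

**The estimator.** Start from $A_1=0$. In round $q=1,\dots,N$, put $\sigma_q=e^{A_q}/\operatorname{Tr}e^{A_q}$ and draw a fresh sample $(\boldsymbol v_q,P_q)$. Make one query and set

$$
d_q=\operatorname{Tr}[P_q(\rho-\sigma_q)],\qquad\boldsymbol g_q=\nabla f_{\sigma_q}(\boldsymbol\theta)+d_q\boldsymbol v_q,\qquad A_{q+1}=A_q+d_qP_q .
$$

All quantities involving $\sigma_q$ are computed from explicit $2^n\times2^n$ matrices and need no queries. The output is $\tilde{\boldsymbol g}=\frac1N\sum_q\boldsymbol g_q$.

The next lemma is the loss bound of Ref. [15] for Pauli observables. We include its proof.

**Lemma 3.** *For every sequence of Pauli operators $P_q$, we have $\sum_qd_q^2\le2n\ln2$.*

*Proof.* Let $\Phi_q=\ln\operatorname{Tr}e^{A_q}-\operatorname{Tr}[\rho A_q]$. The first term is at least the largest eigenvalue of $A_q$, so $\Phi_q\ge0$. Also $\Phi_1=n\ln2$. The Golden–Thompson inequality, followed by Hoeffding's lemma for a $\pm1$ variable, gives

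$$
\ln\frac{\operatorname{Tr}e^{A_q+d_qP_q}}{\operatorname{Tr}e^{A_q}}\le\ln\operatorname{Tr}[\sigma_qe^{d_qP_q}]\le d_q\operatorname{Tr}[\sigma_qP_q]+\frac{d_q^2}2 .
$$

Hence $\Phi_{q+1}\le\Phi_q-d_q^2/2$. Summing over $q$ proves the claim. $\blacksquare$

The state $\sigma_q$ is determined by the earlier rounds. By Eq. (C1), the conditional mean of $\boldsymbol g_q$ given those rounds is $\nabla f$. So $\tilde{\boldsymbol g}$ is unbiased, and the errors $\boldsymbol g_q-\nabla f$ are martingale differences. The conditional variance of $\boldsymbol g_q$ equals that of $d_q\boldsymbol v_q$. Therefore

$$
\mathbb E\|\tilde{\boldsymbol g}-\nabla f\|_2^2\le\frac{L^2\kappa}{N^2}\,\mathbb E\sum_{q=1}^Nd_q^2.\tag{C2}
$$

By Lemma 3, this is at most $2nL^2\kappa/N^2\le\epsilon^2$. $\blacksquare$

## Appendix D: Convergence of gradient descent with the new estimators (Proof of Corollary 1)

In this appendix, each elementary sample first draws a term $O_m$ with probability $|c_m|/\lambda$, and is then multiplied by $\lambda\operatorname{sgn}(c_m)$. This preserves unbiasedness. It multiplies the second-moment bound in App. B 2 and the right side of Eq. (C2) by $\lambda^2$.

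Applying Eq. (1) twice bounds every second derivative of $f$ by $\|O\|$. So $f$ is $L\|O\|$-smooth, as observed in Ref. [1]. Let $\boldsymbol\Delta_\tau$ be the gradient error at step $\tau$. With learning rate $\eta=1/(L\|O\|)$, smoothness gives

$$
f(\boldsymbol\theta^{(\tau+1)})\le f(\boldsymbol\theta^{(\tau)})-\frac\eta2\|\nabla f(\boldsymbol\theta^{(\tau)})\|_2^2+\frac\eta2\|\boldsymbol\Delta_\tau\|_2^2 .
$$

Summing over $\tau$ and using $|f|\le\|O\|$ yields

$$
\sum_{\tau=1}^T\mathbb E\|\nabla f(\boldsymbol\theta^{(\tau)})\|_2^2\le4L\|O\|^2+\sum_{\tau=1}^T\mathbb E\|\boldsymbol\Delta_\tau\|_2^2 .
$$

The first term on the right is at most $T\epsilon/2$. It remains to bound the second by $T\epsilon/2$.

**(a)** Run SCPS with mean squared error $\epsilon/2$ at every step. Given the past, step $\tau$ takes $\mathcal O(L^2\lambda^2\kappa_*(\boldsymbol\theta^{(\tau)})/\epsilon)$ queries in expectation. Theorem 2 and Jensen's inequality give $\mathbb E\,\kappa_*(\boldsymbol\theta^{(\tau)})\le\kappa_T^{0.718}$. Multiplying by $T=\mathcal O(L\|O\|^2/\epsilon)$ proves (a).

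**(b)** Run the estimator of App. C on all $n$ qubits, and keep the matrix $A_q$ from one step to the next. The input $\rho$ does not change, so Lemma 3 bounds $\sum_qd_q^2$ over the whole optimization. At step $\tau$, use

$$
N_\tau=\Big\lceil\lambda\sqrt{nL\,\kappa(\boldsymbol\theta^{(\tau)})}\big/\|O\|\Big\rceil
$$

samples. Applying Eq. (C2) conditionally at each step gives

$$
\sum_{\tau=1}^T\mathbb E\|\boldsymbol\Delta_\tau\|_2^2\le\frac{L\|O\|^2}n\,\mathbb E\sum_qd_q^2\le2L\|O\|^2\le\frac{T\epsilon}2 .
$$

Finally, $\lambda\ge\|O\|$ and Jensen's inequality give $\mathbb E\,N_\tau=\mathcal O(\lambda\sqrt{nL\kappa_T}/\|O\|)$. Multiplying by $T$ proves (b). $\blacksquare$
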